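# Monotonicity testing over product distributions via isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ailon and Chazelle proved that monotonicity of a real function on $[n]^d$ can be tested with $O(2^dH/\varepsilon)$ expected queries, when distance is measured by a known product distribution of entropy $H$. Chakrabarty, Dixit, Jha and Seshadhri later removed the factor $2^d$ by analyzing alternating paths between matchings. We give a short, self-contained proof of the stronger bound. It rests on two elementary properties of the best monotone fit to a function under a smoothed absolute-value loss, and it treats all product distributions directly.

*Keywords:* Property testing; Monotonicity; Entropy; Isotonic regression

## 1. Introduction

A property tester reads a few values of a function $f$ and must tell whether $f$ has a given property or is $\varepsilon$-far from every function that does. Its cost is the number of values it reads. Distance is measured by a probability distribution $\mathcal D$ on the domain:

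$$\operatorname{dist}(f,g)=\Pr_{x\sim\mathcal D}[f(x)\ne g(x)].$$

The property considered here is monotonicity on the grid $[n]^d$, where $[n]=\{1,\dots,n\}$. The grid is ordered coordinatewise, and $f$ is monotone if $x\le y$ implies $f(x)\le f(y)$.

The usual strategy is to test $f$ on random axis-parallel lines. The difficulty lies in the *dimension reduction*, which bounds the distance of $f$ from monotonicity by a multiple of the sum of its $d$ axis-parallel distances. Halevy and Kushilevitz [9] obtained the multiple $O(4^d)$ for the uniform distribution. Ailon and Chazelle [1] obtained $2^{d+1}$ for product distributions, by iterating maximal operators and passing to the continuous cube. Their main theorem is the resulting tester, with expected query complexity $O(2^dH/\varepsilon)$.

Chakrabarty, Dixit, Jha and Seshadhri [2] lowered the multiple to $4$ and the query complexity to $O(H/\varepsilon)$, for a class of properties that includes monotonicity. Their proof needs a structure theorem for maximum-weight matchings of violating pairs, which they establish with the alternating-path machinery of [3]. It settles the uniform case first, and then reduces other product distributions to it by enlarging the grid.

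We prove the theorem of [1] in this stronger form.

**Theorem 1.** *Let $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_d$ be a known product distribution on $[n]^d$ with Shannon entropy $H$, and let $0<\varepsilon\le1$. Monotonicity of functions $f:[n]^d\to\mathbb R$ has a nonadaptive, one-sided $\varepsilon$-tester making at most $12H/\varepsilon$ queries in expectation.*

The contribution is the proof of the dimension reduction (Lemma 8). We fit a monotone function to $f$ by minimizing a convex loss of bounded slope, and use the mean absolute slope at the optimum as a proxy for the distance to monotonicity. Everything we need about the fit follows from two facts: the minimum and maximum of two monotone functions are monotone, and adding a constant preserves monotonicity. The proof uses no matchings, alternating paths or maximal inequalities, and it needs no reduction to a uniform or continuous distribution.

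Several ideas are borrowed. The plan of telescoping a stable proxy over the coordinates comes from [2], where the proxy is the size of a matching. Lemma 11 and Claim 12 below play the roles of Claim 3.4 and Theorem 3.2 of that paper. The latter is the structure theorem mentioned above, and with the new proxy its counterpart takes a few lines. The search-tree tester is also from [2], building on [6], and the tree is Mehlhorn's [10]. Isotonic regression and its preservation of order are classical [11], and we prove the latter by the standard lattice exchange [12]. The proof of Lemma 11 adapts the observation of Crandall and Tartar [4] that a map preserving order and integrals is nonexpansive in $L^1$. Order-preserving operators have been used before to retain monotonicity in a second direction, through sorting [5,8] and through a directed heat flow [7]. None of these results is assumed below.

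The same argument gives the second theorem of [1], again in the stronger form due to [2].

**Theorem 2.** *If the product distribution $\mathcal D$ is unknown but can be sampled, there is an $\varepsilon$-tester making at most $12\,d\log n/\varepsilon$ queries.*

Section 2 fixes notation, and Section 3 treats the line. Sections 4 and 5 prove Theorems 1 and 2. The two properties of the fit are verified in Sections 6 and 7, and Section 8 lists some further questions.

## 2. Preliminaries

Logarithms are to base 2. We write $H_i$ for the entropy of $\mathcal D_i$, so that $H=\sum_iH_i$ by independence. Inequalities between functions are pointwise, and $\wedge,\vee$ denote the pointwise minimum and maximum. We put $r^+=r\vee0$ and $r^-=(-r)\vee 0$.

**Definition 3.** The *distance of $f$ from monotonicity*, $\varepsilon(f)$, is the least value of $\operatorname{dist}(f,g)$ for monotone $g$. Two points are *in violation* if they can be named $x,y$ so that $x\le y$ and $f(x)>f(y)$.

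**Definition 4.** A function is *$i$-monotone* if it is nondecreasing in the $i$th coordinate whenever the others are fixed. The *axis-parallel distance* $\varepsilon_i(f)$ is the least value of $\operatorname{dist}(f,h)$ for $i$-monotone $h$.

**Definition 5.** An *$\varepsilon$-tester* always accepts a monotone $f$, and rejects with probability at least $2/3$ whenever $\varepsilon(f)\ge\varepsilon$.

For a finite nonempty set $S\subset\mathbb R$, let $\rho_S:\mathbb R\to S$ round to the nearest element of $S$, breaking ties downward. This map is nondecreasing and fixes every element of $S$.

## 3. A tester for $([n],\mathcal D)$

Let $T$ be a binary search tree with node set $[n]$ and root at depth $0$.

```
line-test(f, D, T)
1  draw a from D
2  for each proper ancestor c of a in T
3      query f(a) and f(c)
4      if a and c are in violation then REJECT
```

The test makes at most $2\operatorname{depth}(a)$ queries, and it never rejects a monotone function.

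**Lemma 6.** *For every $T$, line-test rejects with probability at least $\varepsilon(f)$.*

**Proof.** Let $G$ be the set of nodes that are in violation with none of their ancestors. It contains the root. If $a<b$ lie in $G$, their lowest common ancestor $c$ satisfies $a\le c\le b$, so $f(a)\le f(c)\le f(b)$. Thus $f\circ\rho_G$ is monotone and agrees with $f$ on $G$. Hence $\varepsilon(f)\le\Pr[a\notin G]$, which is the rejection probability. □

**Lemma 7.** *There is a tree $T(\mathcal D)$ in which each node $a$ of probability $p_a>0$ has depth at most $\log(1/p_a)$. In particular, the expected depth is at most the entropy of $\mathcal D$.*

**Proof.** Put a weighted median at the root, so that each side carries at most half the weight, and recurse on both sides. A subtree rooted at depth $t$ has weight at most $2^{-t}$. Therefore $p_a\le2^{-\operatorname{depth}(a)}$. □

## 4. A tester for $([n]^d,\mathcal D)$

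For $x\in[n]^d$, let $f_{x,i}$ be the function $a\mapsto f(x_1,\dots,x_{i-1},a,x_{i+1},\dots,x_d)$ on $[n]$.

```
grid-test(f, D, ε)
1  repeat m = ⌈5/ε⌉ times
2      for i = 1, ..., d
3          draw a fresh x from D
4          if line-test(f_{x,i}, D_i, T(D_i)) rejects then REJECT
5  ACCEPT
```

Its analysis depends on the following dimension reduction.

**Lemma 8.** *For every product distribution and every $f:[n]^d\to\mathbb R$,*
$$\varepsilon(f)\le4\sum_{i=1}^d\varepsilon_i(f).$$

**Proof of Theorem 1.** The queries can be chosen in advance, and a monotone function is always accepted. By Lemma 7, the expected number of queries is at most $2m\sum_iH_i\le12H/\varepsilon$.

Suppose $\varepsilon(f)\ge\varepsilon$. Every line of positive probability in direction $i$ has conditional distribution $\mathcal D_i$. Repairing each line optimally with respect to $\mathcal D_i$ therefore gives an $i$-monotone function at distance $\mathbf E_x\,\varepsilon(f_{x,i})$ from $f$. By Lemma 6, a call in direction $i$ rejects with probability at least $\mathbf E_x\,\varepsilon(f_{x,i})\ge\varepsilon_i(f)$. The calls are independent, so by Lemma 8 the acceptance probability is at most

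$$\prod_i\bigl(1-\varepsilon_i(f)\bigr)^m\le e^{-m\varepsilon/4}\le e^{-5/4}<\tfrac13.\qquad\square$$

We now turn to Lemma 8. Fix $\eta>0$ and put

$$\phi(t)=\sqrt{t^2+\eta^2},\qquad \psi(t)=\phi'(t)=\frac{t}{\sqrt{t^2+\eta^2}}.$$

The function $\phi$ is strictly convex, and $\psi$ is odd and increasing with $|\psi|<1$.

**Definition 9.** Let $f$ be a real function on a finite poset that carries a probability distribution of full support. The *fit* $Rf$ is the monotone function $g$ minimizing $\mathbf E\,\phi(f-g)$. The *potential* of $f$ is

$$\Phi(f)=\mathbf E\,|\psi(f-Rf)|.$$

The fit exists and is unique. Indeed, the monotone functions form a nonempty closed convex set, and the objective is continuous, strictly convex, and tends to infinity as $\|g\|\to\infty$.

The next two lemmas hold on every such poset. They are proved in Sections 6 and 7.

**Lemma 10.** *If $f\le h$, then $Rf\le Rh$.*

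**Lemma 11.** *For all $f$ and $h$, $\ |\Phi(f)-\Phi(h)|\le2\operatorname{dist}(f,h)$.*

**Proof of Lemma 8.** We work on the support $S_1\times\dots\times S_d$ of $\mathcal D$. This changes none of the distances, since a monotone or $i$-monotone function on the support extends to one on $[n]^d$ by composition with $(\rho_{S_1},\dots,\rho_{S_d})$.

For $0\le i\le d$, write $x\preceq_i y$ if $x\le y$ and $x_j=y_j$ for all $j>i$. A function is monotone for $\preceq_i$ exactly when it is $j$-monotone for every $j\le i$. Let $R_i$ and $\Phi_i$ be the fit and the potential for this order. The order $\preceq_0$ imposes no constraint, so $R_0f=f$ and $\Phi_0(f)=0$. The order $\preceq_d$ is the grid order.

**Claim 12.** *If $h$ is $i$-monotone, then $R_ih=R_{i-1}h$, and hence $\Phi_i(h)=\Phi_{i-1}(h)$.*

To see this, cut the domain into the slices $\{x_i=a\}$, $a\in S_i$. The order $\preceq_{i-1}$ never compares points of different slices, so $R_{i-1}h$ is obtained by fitting each restriction $h_a$ separately. Deleting the $i$th coordinate identifies all the slices with one poset. Since $\mathcal D$ is a product, they also carry the same conditional distribution. For $a\le b$ we have $h_a\le h_b$, so by Lemma 10 their fits are ordered in the same way. Thus $R_{i-1}h$ is $i$-monotone. It already satisfies the additional constraints defining $R_ih$, so it is the minimizer for that problem too. This proves the claim.

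Choose an $i$-monotone $h$ with $\operatorname{dist}(f,h)=\varepsilon_i(f)$. By Claim 12 and two applications of Lemma 11,

$$\Phi_i(f)\le\Phi_i(h)+2\varepsilon_i(f)=\Phi_{i-1}(h)+2\varepsilon_i(f)\le\Phi_{i-1}(f)+4\varepsilon_i(f).$$

Summing over $i$ gives $\Phi_d(f)\le4\sum_i\varepsilon_i(f)$.

Finally, let $V$ be the set of values of $f$. Choose $\gamma>0$, independently of $\eta$, so that distinct elements of $V$ differ by at least $2\gamma$. The function $\rho_V\circ R_df$ is monotone, and it equals $f$ wherever $|f-R_df|<\gamma$. Therefore

$$\psi(\gamma)\,\varepsilon(f)\le\psi(\gamma)\Pr\bigl[\,|f-R_df|\ge\gamma\,\bigr]\le\Phi_d(f)\le4\sum_i\varepsilon_i(f).$$

As $\eta\to0$ we have $\psi(\gamma)\to1$, and the lemma follows. □

## 5. The case of an unknown product distribution

Run grid-test with every tree replaced by $T(\mathcal U)$, where $\mathcal U$ is uniform on $[n]$. The algorithm now needs only samples from $\mathcal D$, since the $i$th coordinate of a fresh sample has distribution $\mathcal D_i$. Lemma 6 holds for every tree, so the proof of correctness is unchanged. By Lemma 7 every node has depth at most $\log n$, so there are at most $2md\log n\le12\,d\log n/\varepsilon$ queries. This proves Theorem 2. □

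## 6. Proof of Lemma 10

Let $u=Rf$ and $v=Rh$. At every point,

$$\phi\bigl(f-(u\wedge v)\bigr)+\phi\bigl(h-(u\vee v)\bigr)\le\phi(f-u)+\phi(h-v).\tag{1}$$

Where $u\le v$, the two sides are identical. Where $u>v$, the numbers $f-v$ and $h-u$ lie in the interval $[f-u,\,h-v]$ and have the same sum as its endpoints, so (1) follows from convexity.

Both $u\wedge v$ and $u\vee v$ are monotone. Optimality of $v$ gives $\mathbf E\,\phi(h-(u\vee v))\ge\mathbf E\,\phi(h-v)$. Taking expectations in (1) then gives $\mathbf E\,\phi(f-(u\wedge v))\le\mathbf E\,\phi(f-u)$. By uniqueness of the fit, $u\wedge v=u$, that is, $u\le v$. □

## 7. Proof of Lemma 11

Write $r_f=\psi(f-Rf)$. The function $Rf+c$ is monotone for every constant $c$, so $\mathbf E\,\phi(f-Rf-c)$ is minimized at $c=0$. Differentiating gives $\mathbf E\,r_f=0$. Hence, for every $f$,

$$\Phi(f)=2\,\mathbf E\,r_f^+=2\,\mathbf E\,r_f^-.\tag{2}$$

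Suppose first that $f\le h$. By Lemma 10, $r_h\le r_f$ wherever $f=h$. At those points, both $r_h^+-r_f^+$ and $r_f^--r_h^-$ are at most $0$. At all other points both are at most $1$, because $|\psi|<1$. By (2),

$$\begin{aligned}
\Phi(h)-\Phi(f)&=2\,\mathbf E\,[r_h^+-r_f^+]\le2\operatorname{dist}(f,h),\\
\Phi(f)-\Phi(h)&=2\,\mathbf E\,[r_f^--r_h^-]\le2\operatorname{dist}(f,h).
\end{aligned}$$

For arbitrary $f$ and $h$, apply this to the pairs $f\le f\vee h$ and $h\le f\vee h$. The lemma follows because

$$\operatorname{dist}(f,f\vee h)+\operatorname{dist}(h,f\vee h)=\Pr[f<h]+\Pr[h<f]=\operatorname{dist}(f,h).\qquad\square$$

## 8. Future work

(1) *Other posets.* After the restriction to the support, the proof of Lemma 8 never uses that the factors are totally ordered. The inequality therefore holds, with the same constant, on any product of finite posets with a product distribution of full support. For which factors does this lead to optimal testers?

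(2) *The constant.* The case $d=1$ shows that the constant in Lemma 8 cannot be less than $1$. The argument here does not decide whether $4$ is best possible.

(3) *Other properties.* The results of [2] cover all bounded-derivative properties, whereas only monotonicity is treated here. Lemmas 10 and 11 hold for any nonempty closed convex class of functions that is closed under $\wedge$, $\vee$ and the addition of constants. Extending the method to such classes would require a substitute for the final rounding step.
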